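# Large Effect Groups Erase the Causal Direction in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models for groups of variables identify the causal direction outside an exceptional set described by a differential equation. This leaves open how far the data are from a model with the opposite direction. We show that the group sizes govern this distance. For a cause of size $d$, an effect of size $m$ and Gaussian process mechanisms, the expected squared Hellinger distance to the nearest backward model has order $\min(1,d^2/m)$. With a Gaussian cause, the upper and lower bounds match for all but finitely many pairs of sizes, for Gaussian and non-Gaussian noise alike. The direction therefore disappears exactly when $m\gg d^2$, and entire causal graphs can be reversed in this way. For fixed sizes and small noise level $\sigma$, invertible mechanisms between groups of equal size are stably identifiable, but one additional effect coordinate makes asymptotically reversible mechanisms dense. The minimax sample size for orienting an edge jumps accordingly from $\sigma^{-o(1)}$ to $\sigma^{-2-o(1)}$.

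## 1 Introduction

The causal units in an application are often vectors of very different sizes. A stimulus with a few parameters drives thousands of neurons, and a machine setting shapes a whole curve of process measurements. For such data, Göbler, Windisch and Drton (2025) introduced the group additive noise model (GANM) and the GroupRESIT algorithm, which orients edges by testing regression residuals for independence. They show that the direction is identifiable unless the model solves a tensor differential equation. They leave the role of the group sizes as an open question.

Earlier work falls into three strands. The first establishes exact identifiability for scalar variables (Hoyer et al., 2008; Zhang and Hyvärinen, 2009; Peters et al., 2014). The second treats groups through linear models or within-group structure (Janzing et al., 2010; Entner and Hoyer, 2012; Wahl et al., 2023). The third studies estimation in scalar models, where consistency rests on a positive *identifiability gap* between the true and the best wrong model (Bühlmann et al., 2014; Kpotufe et al., 2014; Jakobsen et al., 2022). The influence of the noise level has likewise been examined for scalars (Blöbaum et al., 2018; Kap et al., 2021). We know of no earlier bound on the gap of a nonlinear model in terms of group sizes.

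One might expect more measurements of the effect to make the direction clearer. We find the opposite. A large effect group determines its cause so precisely that the conditional law of the cause becomes Gaussian. If the covariance of this Gaussian does not depend on the observation, the conditional law is an additive noise model in the wrong direction.

Our contributions are these:

- We determine the order of the identifiability gap for Gaussian process mechanisms, the kind used in the simulations of Göbler et al. (2025). The constants do not depend on the group sizes, and the lower bound holds against every measurable backward mechanism and every backward noise density. The same effect reverses any causal graph with a single sink if the group sizes grow fast enough.
- For deterministic mechanisms and small noise, we prove a dichotomy between equal and larger effect groups and determine the minimax exponent of the sample size in both cases.

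Section 2 defines the gap and gives two tools for bounding it. Section 3 treats large groups, Section 4 treats small noise, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Methodology

### 2.1 Prerequisites

The cause is $X\in\mathbb R^d$ and the effect is $Y\in\mathbb R^m$. Their law $P$ has density $p$. We write $\pi_y$ for the conditional density of $X$ given $Y=y$, and $S=\nabla_x\log p(X,Y)$ for the score. The letter $Z$ denotes an independent standard Gaussian vector.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $L^r$ norm of a random quantity is $\|\cdot\|_r$. For random matrices, $L^r$ norms, variances and covariances refer to the Frobenius inner product.

The Hellinger distance $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$ satisfies $\mathrm{TV}\le H\le\sqrt2$ and $H^2\le\mathrm{KL}$. We compare the shapes of two densities through the pseudometric
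$$D(\pi,\pi')=\inf_{a}H\big(\pi,\pi'(\cdot-a)\big).$$
It is unchanged when both densities are rescaled by the same factor.

### 2.2 The identifiability gap

**Definition 1.** A *backward model* is a law with density $q_Y(y)\,q_M(x-g(y))$, where $g$ is measurable and $q_Y,q_M$ are arbitrary densities. The *identifiability gap* of $P$ is
$$\delta(P)=\inf\{H(P,Q):Q\text{ is a backward model}\}.$$

Exact identifiability says that $P$ is not a backward model. The gap says by how much it fails to be one.

**Lemma 2.1.**

(a) *Let $p>0$ and $\mathbb E|S|^2<\infty$. Let $Q$ be the law of $(g(Y)+\lambda^{-1/2}Z,\,Y)$ with $Y\sim P_Y$. Then*
$$\mathrm{KL}(P\|Q)\le\frac1{2\lambda}\,\mathbb E\big|S+\lambda(X-g(Y))\big|^2 .$$

(b) *For any two laws $P,Q$ of a pair $(U_1,U_2)$ that have densities,*
$$\mathbb E_P\,H^2\big(P(\cdot\mid U_2),Q(\cdot\mid U_2)\big)\le4H^2(P,Q).$$
*In particular, $\mathbb E\,D(\pi_Y,\pi_{\tilde Y})^2\le16\,\delta(P)^2$ for every coupling $(Y,\tilde Y)$ of $P_Y$ with itself.*

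**Lemma 2.2.** *Let $\pi_1,\pi_2$ have covariance matrices $\Sigma_1,\Sigma_2$, and put $\theta=\|\Sigma_1-\Sigma_2\|_F$. Suppose that $(z-z')^\top B(z-z')$ has variance at most $v$ under each $\pi_i\otimes\pi_i$, for all symmetric $B$ with $\|B\|_F=1$. Then*
$$D(\pi_1,\pi_2)^2\ge\frac{\theta^2}{2(v+\theta^2)}.$$

## 3 Large groups

### 3.1 The order of the gap

Consider the bivariate GANM $Y=f(X)+N$. The mechanism $f$ is drawn once and then held fixed, and $f$, $X$, $N$ are independent. We write $P_f$ for the law of $(X,Y)$ given $f$.

**Condition 1.** For a constant $K\ge1$:

1. The coordinates $f_1,\dots,f_m$ are independent centered Gaussian processes on $\mathbb R^d$ with covariance $\int e^{-t|x-x'|^2/2}\,w(dt)$. Here $w$ is a probability measure on $[0,K]$ with mean one.
2. The $N_k$ are independent with densities $e^{\nu_k}$, where $\nu_k\in C^4$ and $|\nu_k^{(j)}|\le K$ for $j=2,3,4$. Moreover $\mathbb EN_k^4\le K$ and $I_k:=\mathbb E\nu_k'(N_k)^2\ge1/K$.
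3. The cause has density $e^\xi$, where $\xi\in C^2$ and $\|\nabla^2\xi\|\le Kd$, and $\mathbb E|X|^4\le K$.

Part 1 describes weighted sums of squared-exponential processes. Part 2 includes Gaussian and logistic noise, Student noise with more than four degrees of freedom, and multimodal Gaussian mixtures with a common variance. Correlated Gaussian noise with spectrum bounded above and below is also covered, because rotating $Y$ preserves the law of $f$. Part 3 puts the cause on the length scale of the mechanism, as for $X\sim\mathcal N(0,I/d)$. The signal-to-noise ratio and the nonlinearity of each coordinate thus stay fixed as the groups grow.

Put $\lambda=\sum_kI_k$.

**Theorem 3.1.** *Under Condition 1 there are constants $c,C>0$, depending only on $K$, with the following properties.*

(a) *Let $Q_f$ be the backward model $X=g(Y)+\lambda^{-1/2}Z$, where $g(y)=\mathbb E_{P_f}[X\mid Y=y]$ and $Y$ has its law under $P_f$. If $m\ge d^2$, then*
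$$\mathbb E\,\mathrm{KL}(P_f\|Q_f)\le C\,\frac{d^2}m .$$
*Hence $\mathbb E\,\delta(P_f)^2\le C\min(1,d^2/m)$ for all $d,m$.*

(b) *If $m\ge Cd$, or if $X$ is Gaussian and $\max(d,m)\ge C$, then*
$$\mathbb E\,\delta(P_f)^2\ge c\,\min\Big(1,\frac{d^2}m\Big).$$

*In particular, for Gaussian causes and $\max(d,m)\to\infty$, we have $\mathbb E\,\delta(P_f)^2\to0$ if and only if $m/d^2\to\infty$.*

The competitor $Q_f$ is an ordinary GANM with positive densities and isotropic Gaussian noise. Its mechanism is the least squares regression function. By approximation in $L^2$, it can be replaced by a smooth function at arbitrarily small cost.

*Remark.* Part (a) is a Bernstein–von Mises statement in which the effect coordinates play the role of observations. The scaling $m\gg d^2$ is known for posterior normality in other models, with proofs through the logarithmic Sobolev inequality (Kasprzak et al., 2022; Katsevich, 2023). Lower bounds on the distance of a posterior from normality cannot give part (b), because backward noise may have any shape. We have to show that the shape *varies with the observation*. The variation comes from the difference between observed and expected information, in the sense of Efron and Hinkley (1978).

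*Remark.* The upper bound is unchanged if the cause is padded with independent coordinates that do not enter $f$, since these can join the backward noise. Equal nominal sizes therefore give no protection.

### 3.2 Consequences for causal discovery

**Corollary 1.** *Assume Condition 1 and $m\ge d^2$.*

(a) *Consider any test of $P_f$ against $Q_f$ from $n$ independent observations, even one that knows both laws. The sum of its two error probabilities, averaged over $f$, is at least $1-Cd\sqrt{n/m}$.*

(b) *The mutual information between $Y$ and the anticausal residual $X-g(Y)$ is at most $Cd^2/m$ on average over $f$. The same holds for their population Hilbert–Schmidt independence criterion (HSIC), for any kernels bounded by one.*

Part (b) concerns the population statistic by which GroupRESIT rejects the wrong direction. Rescaling the residual does not affect the bound.

The phenomenon extends to whole graphs. Let $\mathcal G_0$ be a DAG on $\{1,\dots,p\}$, numbered in causal order, with group sizes $d_j$. Put $D_j=\sum_{i\in pa(j)}d_i$. Let $X_j=N_j$ at the roots and
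$$X_j=f_j\big(X_{pa(j)}/\sqrt{D_j}\big)+N_j$$
elsewhere. The mechanisms and noises are independent and satisfy parts 1 and 2 of Condition 1.

**Corollary 2.** *Suppose that $p$ is the only sink and that $d_{j+1}\ge d_j^2/\varepsilon$ for all $j$, where $\varepsilon\le p^{-2}$. Then there is a GANM $Q$, depending on the mechanisms, with*
$$\mathbb E\,\mathrm{KL}(P\|Q)\le C(K,p)\,\varepsilon .$$
*Its graph is a spanning tree rooted at $p$, and each of its edges is a reversed edge of $\mathcal G_0$.*

## 4 Small noise

### 4.1 Rigidity and flexibility

We now fix $d\le m$ and a deterministic mechanism. Let $P_\sigma$ be the law of $(X,\,f(X)+\sigma N)$. Write $J$ for the Jacobian of $f$, put $G=J^\top J$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. We measure nonlinearity by
$$\mathrm{nl}(f)=\inf_{A\in\mathbb R^{m\times d}}\int_{\mathbb B}\|J(x)-A\|_F^2\,dx .$$

Let $\mathcal F_L$ be the class of $C^1$ maps with $L^{-1}|x-x'|\le|f(x)-f(x')|\le L|x-x'|$. Let $\mathcal P_L$ be the convex class of $C^1$ densities with
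$$|\nabla p_X(x)|\le L(1+|x|)\,p_X(x),\qquad p_X\ge1/L\ \text{ on }\mathbb B,\qquad \mathbb Ee^{|X|/L}\le2 .$$

**Theorem 4.1.** *Let $p_X\in\mathcal P_L$.*

(a) *Let $m=d$ and $f\in\mathcal F_L$. Let $N$ have a continuous density, identity covariance and a finite fourth moment. Then*
$$\liminf_{\sigma\to0}\delta(P_\sigma)^2\ge c\,\mathrm{nl}(f),$$
*where $c>0$ depends only on $d$, $L$ and the law of $N$.*

(b) *Let $m>d$, let $N$ be standard Gaussian, and let $f$ be a $C^1$ embedding. Then $\delta(P_\sigma)\to0$ if and only if $G$ is constant. For every smooth $f_0\in\mathcal F_L$ and every $\varepsilon>0$, there is such an $f$ with $\sup|f-f_0|\le\varepsilon$ and Lipschitz constant at most $L+\varepsilon$.*

(c) *In the setting of (b), let $G$ be constant and $f$ not affine. Suppose that the cause is recorded as $X+\tau\sigma Z$, for any fixed $\tau>0$. As $\sigma\to0$, the distance of the recorded law from the backward models tends to zero, while its distance from the forward additive noise models stays bounded away from zero.*

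By part (c), a measurement error that is an arbitrarily small fraction of the noise can make the wrong direction fit better, even with unlimited data.

Part (a) rests on the rigidity theorem of Friesecke, James and Müller (2002), which Buchholz and Schölkopf (2024) have used in representation learning. The approximation in part (b) comes from the theorem of Nash (1954) and Kuiper (1955).

### 4.2 Minimax sample size

Fix bounds $L,L_1,L_2,\dots$. Call a map *regular* if its value at $0$ has norm at most $L$ and its $k$-th derivative is bounded by $L_k$ for every $k\ge1$. Define two classes of laws.

- $\mathcal M_\to(\sigma)$ consists of the models $Y=f(X)+\sigma Z$ with $p_X\in\mathcal P_L$, with $f\in\mathcal F_L$ regular, and with $\mathrm{nl}(f)\ge1/L$.
- $\mathcal M_\leftarrow(\sigma)$ consists of the backward models $X=g(Y)+\sigma\Sigma^{1/2}Z$ with $\mathbb Ee^{|Y|/L}\le2$, with $g$ regular, and with $L^{-1}I\preceq\Sigma\preceq LI$.

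Let $n^*(\sigma)$ be the least sample size at which some test separates the two classes with both error probabilities at most $1/3$.

**Theorem 4.2.** *Let the bounds $L,L_1,L_2,\dots$ be large enough. As $\sigma\to0$:*

| | $\inf_{P\in\mathcal M_\to(\sigma)}\delta(P)$ | $n^*(\sigma)$ |
|---|---|---|
| $m=d$ | $\asymp1$ | at most $\sigma^{-o(1)}$ |
| $m>d$ | $\asymp\sigma$ | between $c\,\sigma^{-2}$ and $\sigma^{-2-o(1)}$ |

The hard case already occurs for a scalar Gaussian cause that moves a two-dimensional effect along a unit-speed curve. There, halving the noise quadruples the lower bound on the sample size.

## 5 Conclusions

The group sizes decide whether identifiability in a GANM has statistical content. For Gaussian process mechanisms the transition occurs at $m\asymp d^2$. For small noise and injective mechanisms it occurs between $m=d$ and $m=d+1$. In both regimes the spurious edge points from the larger group to the smaller one. The competing models are unusual only in that their cause lies close to a manifold. Excluding them calls for assumptions on the distribution of the cause.

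Several cases remain open. Theorem 3.1 is stated on average over mechanisms, and its lower bound does not cover non-Gaussian causes with $m<Cd$. Condition 1 excludes dependent non-Gaussian noise, including the log-normal noise in the simulations of Göbler et al. (2025). Section 4 does not treat $m<d$, and Theorem 4.2 assumes Gaussian noise.

---

# Supplementary Material

## A Proofs for the identifiability gap

We use the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014). If $\gamma$ is Gaussian with precision matrix at least $\lambda I$, then
$$\mathrm{KL}(\pi\|\gamma)\le\frac1{2\lambda}\int|\nabla\log(\pi/\gamma)|^2\,d\pi. \tag{1}$$

### A.1 Proof of Lemma 2.1

For (a), apply (1) to $\pi_y$ and $\mathcal N(g(y),\lambda^{-1}I)$, and average over $y$.

For (b), write
$$\sqrt{p_2}\,\big(\sqrt{p_{1|2}}-\sqrt{q_{1|2}}\big)=(\sqrt p-\sqrt q)+(\sqrt{q_2}-\sqrt{p_2})\sqrt{q_{1|2}} .$$
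Both terms on the right have $L^2$ norm at most $H(P,Q)$. If $Q$ is a backward model, this gives $\|D(\pi_Y,q_M)\|_2\le2H(P,Q)$, and the same holds for $\tilde Y$. The triangle inequality for $D$ finishes the proof. ∎

### A.2 Proof of Lemma 2.2

Assume $\theta>0$. Put $B=(\Sigma_1-\Sigma_2)/\theta$, $F=(z-z')^\top B(z-z')$ and $r_i=\pi_i\otimes\pi_i$. The means of $F$ under $r_1$ and $r_2$ differ by $2\theta$. Let $\bar F$ be their midpoint. By Cauchy–Schwarz,
$$2\theta=\int(F-\bar F)(\sqrt{r_1}+\sqrt{r_2})(\sqrt{r_1}-\sqrt{r_2})\le2\sqrt{v+\theta^2}\;H(r_1,r_2).$$
Now use $H^2(r_1,r_2)\le2H^2(\pi_1,\pi_2)$. Translating $\pi_2$ does not change the law of $F$, so the bound holds for $D$. ∎

## B Proofs for large groups

Expectations in this section include $f$ unless we condition on it. Constants depend only on $K$.

Integrating the inequality $e^{\nu_k(n+t)}\ge e^{\nu_k(n)+t\nu_k'(n)-Kt^2/2}$ over $n$ gives $\mathbb Ee^{t\nu_k'(N_k)}\le e^{Kt^2/2}$. Thus $\nu_k'(N_k)$ is centered and sub-Gaussian. Integration by parts gives $\mathbb E\nu_k''(N_k)=-I_k$ and $\mathbb E[N_k\nu_k'(N_k)]=-1$. In particular $m/K\le\lambda\le Km$. The same exponential bound applied to $\xi$ shows that
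$$\mathbb E|\nabla\xi(X)|^2\le Kd^2,\qquad\mathbb E|X|^4\le K. \tag{2}$$

Sections B.1 and B.2 use only (2) about the cause, with $\nabla\xi$ understood as a weak gradient. They remain valid if its density is random and independent of $(f,N)$, in which case we condition on that density along with $f$.

We need two standard inequalities. First, let $\eta_1,\dots,\eta_m$ be independent and centered, with $\|\eta_k\|_r\le b\,r^{3/2}$ for all $r\ge2$. Then
$$\Big\|\sum_k\eta_k\Big\|_r\le Cb\,\big(\sqrt{mr}+r^{3/2}\big) \tag{3}$$
(Kuchibhotla and Chakrabortty, 2022, Theorem 3.1, with $\alpha=2/3$). Second, every density $\pi$ on $\mathbb R^d$ with $\sqrt\pi\in W^{1,2}$ satisfies
$$\int\pi^{1+2/d}\le\frac Cd\int|\nabla\log\pi|^2\,\pi \tag{4}$$
with an absolute constant. For $d\ge3$ this follows from Hölder's inequality and the sharp Sobolev inequality for $\sqrt\pi$. For $d\le2$ it is a Gagliardo–Nirenberg inequality (Bakry et al., 2014, Chapter 6).

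### B.1 Observed information and posterior concentration

Define
$$\ell(x)=\sum_k\nu_k(Y_k-f_k(x)),\qquad A(h)=-\lambda^{-1}\nabla^2\ell(X+h),\qquad W(h)=A(h)-\mathbb EA(h).$$
By stationarity, the law of the field $A$ given $X$ does not depend on $X$. Note that $\mathbb E|\nabla\ell(X)|^2=\lambda d$. Put $\kappa_r=\sqrt{r/m}+r^{3/2}/m$.

**Lemma B.1.** *For all $h,h'\in\mathbb R^d$, unit vectors $u,u'$, and $r\ge2$, $\rho>0$:*

1. $\|\mathbb EA(h)-I\|\le C|h|^2$.
2. $\|u^\top W(h)u'\|_r\le C\kappa_r$ *and* $\|u^\top(W(h)-W(h'))u'\|_r\le C\kappa_r|h-h'|$.
3. $\big\|\,\|W(0)\|\,\big\|_4\le C\kappa_d$ *and* $\big\|\sup_{|h|\le\rho}\|W(h)-W(0)\|\,\big\|_4\le C\kappa_d\,\rho$.

*Proof.* The increment $\Delta_k=f_k(X+h)-f_k(X)$ is centered Gaussian with variance
$$v(h)=2\int(1-e^{-t|h|^2/2})\,w(dt).$$
We have $v\le\min(2,|h|^2)$, $|\nabla v|\le2|h|$ and $\|\nabla^2v-2I\|\le C|h|^2$. Let
$$\psi_k(v)=\mathbb E[\nu_k(N_k-\sqrt vZ)-\nu_k(N_k)].$$
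The heat equation gives $\psi_k'(0)=-I_k/2$ and $|\psi_k''|\le K/4$. Part 1 follows from
$$-\lambda\,\mathbb EA(h)=\sum_k\big(\psi_k'(v)\,\nabla^2v+\psi_k''(v)\,\nabla v\nabla v^\top\big).$$

Next, $\lambda\,u^\top A(h)u'$ is the sum of the independent terms
$$-\nu_k''(N_k-\Delta_k)\,\partial_uf_k\,\partial_{u'}f_k+\nu_k'(N_k-\Delta_k)\,\partial_u\partial_{u'}f_k ,$$
with the derivatives of $f_k$ taken at $X+h$. Derivatives of $f_k$ of order at most three in unit directions are Gaussian with variance at most $C$. Also $|\nu_k'(N_k-\Delta_k)|\le|\nu_k'(N_k)|+K|\Delta_k|$. Hence each term, and each of its derivatives in a unit direction of $h$, is a sum of products of a bounded factor and at most three sub-Gaussian factors. Their $L^r$ norms are at most $Cr^{3/2}$, and (3) gives part 2.

For part 3, take $r=4d$. The maximum of $n$ variables has $L^r$ norm at most $n^{1/r}$ times the largest of their norms. The ball of radius $\rho$ has a $2^{-j}\rho$-net with at most $(3\cdot2^j)^d$ points. Chaining along these nets gives, for fixed $u$,
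$$\Big\|\sup_{|h|\le\rho}|u^\top(W(h)-W(0))u|\Big\|_r\le C\kappa_d\,\rho\sum_{j\ge1}(3\cdot2^j)^{1/4}2^{-j}\le C\kappa_d\,\rho .$$
The operator norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form over a $1/4$-net of the sphere. Such a net has at most $9^d$ points, so this step costs a factor $2\cdot9^{1/4}$. The same net handles $W(0)$. ∎

Let $X'$ be drawn from $\pi_Y$, independently of $X$ given $(f,Y)$. Then $(f,X',Y)$ has the same law as $(f,X,Y)$.

**Lemma B.2.** *If $m\ge\max(C,d^{5/3})$ and $0<t\le1$, then*
$$\mathbb P(|X-X'|>t)\le Ce^{-cmt^2/d}+Cm^{-12}.$$

*Proof.* Let $u=e^{\nu_k/2}$. Then $\|u'\|_{L^2}^2=I_k/4$ and $\|u''\|_{L^2}\le C$. Therefore $\|u(\cdot+\theta)-u\|_{L^2}^2\ge c\theta^2$ for $|\theta|\le c$. Average this over $\theta\sim\mathcal N(0,v(h))$, using $c\min(|h|^2,1)\le v(h)\le2$. Independence over $k$ gives
$$\mathbb E\int\sqrt{p(y\mid x)\,p(y\mid x+h)}\,dy\le e^{-c_0m\min(|h|^2,1)}. \tag{5}$$

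By (2) and (4), $\mathbb E\,\pi_Y(X)^{2/d}\le Cd^{-1}\mathbb E|S|^2\le Cm$. Fix $B>0$. Outside an event of probability $C/B+Cm^{-12}$, both $\pi_Y(X)$ and $\pi_Y(X')$ are at most $(Bm)^{d/2}$, and both $|X|$ and $|X'|$ are at most $m^3$.

Given $f$, the density of $(X,X',Y)$ equals
$$\sqrt{p(x,y)\,p(x',y)}\;\sqrt{\pi_y(x)\,\pi_y(x')}.$$
Use (5) and $\int\sqrt{p_X(x)p_X(x+h)}\,dx\le1$. The remaining probability that $|X-X'|>t$ is then at most
$$(Bm)^{d/2}\int_{t<|h|\le2m^3}e^{-c_0m\min(|h|^2,1)}dh\le(Bm)^{d/2}e^{-c_0mt^2/2}\Big[\Big(\frac{2\pi}{c_0m}\Big)^{d/2}+(4m^3)^de^{-c_0m/2}\Big].$$
Since $d\le m^{3/5}$ and $m$ is large, the last term in the bracket is at most $m^{-d/2}$. The bound is thus at most $(C_1B)^{d/2}e^{-c_0mt^2/2}$. Choose $B=C_1^{-1}e^{c_0mt^2/(2d)}$. ∎

### B.2 Proof of Theorem 3.1(a)

We first show that for $m\ge d^2$ there is a function $g_0$, depending on $f$, with
$$\mathbb E\big|\nabla\ell(X)+\lambda(X-g_0(Y))\big|^2\le Cd^2. \tag{6}$$

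For bounded $m$, take $g_0=0$. Otherwise put $\zeta(x)=x+\lambda^{-1}\nabla\ell(x)$ and $g_0(Y)=\mathbb E[\zeta(X)\mid f,Y]$. The left side of (6) then equals $\tfrac12\lambda^2\,\mathbb E|\zeta(X')-\zeta(X)|^2$. With $h=X'-X$,
$$\zeta(X')-\zeta(X)=\int_0^1(I-A(th))\,h\,dt .$$

On $\{|h|\le1\}$ this vector has norm at most $(W^*+C|h|^2)|h|$, where $W^*=\sup_{|h'|\le1}\|W(h')\|$. Lemma B.1 and $m\ge d^2$ give $\|W^*\|_4\le C\sqrt{d/m}$. Lemma B.2 gives $\mathbb E\min(|h|,1)^{2j}\le C(d/m)^j$ for $j\le3$. By Cauchy–Schwarz, this event contributes at most $C(d/m)^2$ to $\mathbb E|\zeta(X')-\zeta(X)|^2$.

Applying (3) to each coordinate of $\nabla\ell(X)$ shows that $\|\zeta(X')\|_4=\|\zeta(X)\|_4\le C$. Also $\mathbb P(|h|>1)\le Cm^{-12}$. So the complementary event contributes at most $Cm^{-6}$, and (6) follows.

Since $S=\nabla\xi(X)+\nabla\ell(X)$, Lemma 2.1(a) with (2) and (6) gives an expected divergence of at most $Cd^2/m$ for the mechanism $g_0$. The divergence $\mathrm{KL}(\pi_y\|\mathcal N(a,\lambda^{-1}I))$ is smallest when $a$ is the mean of $\pi_y$, so the bound also holds for $g$. For $m<d^2$, use $\delta^2\le2$. ∎

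### B.3 Proof of Theorem 3.1(b)

Put $s=d\sqrt m$, $\Theta(h)=\lambda(A(h)-I)/s$ and $\Theta=\Theta(0)$. Explicitly,
$$\Theta=\frac1s\sum_k\Big(-\nu_k''(N_k)\,\nabla f_k\nabla f_k^\top+\nu_k'(N_k)\,\nabla^2f_k-I_k\,I\Big), \tag{7}$$
with the derivatives of $f_k$ taken at $X$. Lemma B.1, applied entrywise, gives $\|\Theta\|_4\le C$.

We first show that $\Theta$ depends appreciably on $Y$. We then show that a nearby backward model would make it nearly independent of $Y$.

**Lemma B.3.** *Let $b(f)=\operatorname{Var}\big(\mathbb E[\Theta\mid f,Y]\,\big|\,f\big)$. If $\max(d,m)\ge C$, then $\mathbb E\,b(f)\ge c_1>0$.*

*Proof. Case 1: $m\ge d^{5/3}$, so that $m$ is large.* Given $(f,X)$, the summands in (7) are independent. In the variance of each summand, the cross term between its two random parts is odd in $f_k$ and has mean zero. Moreover $\mathbb E\|\nabla^2f_k\|_F^2=(d^2+2d)\int t^2w(dt)\ge d^2$. Hence
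$$\mathbb E\operatorname{Var}(\Theta\mid f)\ge\mathbb E\operatorname{Var}(\Theta\mid f,X)\ge\lambda d^2/s^2\ge1/K .$$

It remains to show that
$$\mathbb E\operatorname{Var}(\Theta\mid f,Y)=\tfrac12\,\mathbb E\|\Theta(X'-X)-\Theta\|_F^2$$
is small. Put $\rho=\sqrt{d/m}\,\log m$. By Lemma B.1 and $\|\cdot\|_F^2\le d\|\cdot\|^2$, the event $|X'-X|\le\rho$ contributes at most
$$C\,\frac md\,(\kappa_d\rho+\rho^2)^2=C(\kappa_d+\rho)^2\log^2m .$$
This tends to zero uniformly in $d\le m^{3/5}$. The complement contributes at most $C\,\mathbb P(|X'-X|>\rho)^{1/2}$, because $\Theta(X'-X)$ has the law of $\Theta$. By Lemma B.2 this also tends to zero.

*Case 2: $m<d^{5/3}$, so that $d$ is large.* Let $B_k$ be the off-diagonal part of $\nabla^2f_k(0)$. Its entries above the diagonal are independent Gaussians with variance at most $K$, so $\big\|\,\|B_k\|\,\big\|_4\le C\sqrt d$. We correlate $\Theta$ with
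$$\Psi=\sum_kY_kB_k ,$$
which is a function of $(f,Y)$.

Given $X$, the summands of $\Psi$ are independent. Each has as its mean the off-diagonal part of $\int t^2XX^\top e^{-t|X|^2/2}w(dt)$, whose Frobenius norm is at most one. Therefore
$$\mathbb E\|\Psi\|_F^2\le Cmd^2+m^2\le Cs^2 .$$

Split $\operatorname{Cov}(\Theta,\Psi\mid f)$ by conditioning on $X$. In the first part, the terms containing $\nu_k''$ are odd in $f_k$, and $\mathbb E[N_k\nu_k'(N_k)]=-1$. This gives
$$\mathbb E\operatorname{Cov}(\Theta,\Psi\mid f,X)=-\frac ms\,\mathbb E\langle\nabla^2f_1(X),B_1\rangle .$$
Differentiating the covariance function and using $\mathbb E|X|^2\le K$, we find
$$\begin{aligned}\mathbb E\langle\nabla^2f_1(X),B_1\rangle&=\mathbb E\int\sum_{i\ne j}t^2(1-tX_i^2)(1-tX_j^2)\,e^{-t|X|^2/2}\,w(dt)\\&\ge(d-1)\,\mathbb E\int t^2\big(d-2t|X|^2\big)e^{-t|X|^2/2}\,w(dt)\ \ge\ cd^2-Cd .\end{aligned}$$

The second part is the covariance of the two conditional means. With an independent copy $\tilde X$ of $X$, its expectation is
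$$\frac1s\sum_{k,l}I_k\,\mathbb E\Big\langle\nabla f_k(X)\nabla f_k(X)^\top-I,\ \big(f_l(X)-f_l(\tilde X)\big)B_l\Big\rangle .$$
The terms with $k\ne l$ vanish, because the first factor is centered and independent of the second given $(X,\tilde X)$. Since $\operatorname{tr}B_k=0$, each term with $k=l$ is bounded in absolute value by
$$K\,\mathbb E\big[\,|f_k(X)-f_k(\tilde X)|\,|\nabla f_k(X)|^2\,\|B_k\|\,\big]\le Cd^{3/2}.$$

For large $d$ we conclude that $|\mathbb E\operatorname{Cov}(\Theta,\Psi\mid f)|\ge cmd^2/s=cs$. This covariance is unchanged when $\Theta$ is replaced by $\mathbb E[\Theta\mid f,Y]$. Cauchy–Schwarz now proves the claim. ∎

We turn to the theorem. Let $T\ge1$ be a constant to be chosen; no other constant depends on it. Assume that $X$ is Gaussian or that $m\ge Td$. In the first case let $\Xi$ be the precision matrix of $X$, and otherwise let $\Xi=0$.

*Step 1: an auxiliary observation.* As in stochastic localization (Eldan, 2013), we observe $X$ through a Gaussian channel. Put
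$$\Lambda=T(m+s),\qquad h=\Lambda^{-1/2}Z,\qquad V=X+h .$$
Then $\mathbb E|h|^{2j}\le C(d/\Lambda)^j$ for $j\le4$, and $d/\Lambda+md/\Lambda^2\le2/T$. The matrix $\Theta(h)$ is a function of $(f,Y,V)$. Because $h$ is independent of $(f,X,N)$, parts 1 and 2 of Lemma B.1 apply conditionally on $h$ and give
$$\|\Theta(h)\|_4\le C,\qquad\mathbb E\|\Theta(h)-\Theta\|_F^2\le C\,\mathbb E\Big[|h|^2+\frac md|h|^4\Big]\le\frac CT. \tag{8}$$

*Step 2: the conditional law is nearly Gaussian.* For symmetric $\theta$ with $\|\theta\|_F\le T/2$, let $\gamma_\theta$ be the centered Gaussian with precision
$$\Omega_\theta=(\Lambda+\lambda)I+\Xi+s\theta .$$
Then $\tfrac12\Lambda I\preceq\Omega_\theta\preceq C\Lambda I$. After rescaling by $\sqrt\Lambda$, the covariances of $\gamma_\theta$ and $\gamma_{\theta'}$ are at most $2I$. Their Frobenius distance lies between $c(s/\Lambda)\|\theta-\theta'\|_F$ and $4$. Lemma 2.2, with $v=32$, gives
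$$D(\gamma_\theta,\gamma_{\theta'})\ge c\,\frac s\Lambda\,\|\theta-\theta'\|_F. \tag{9}$$

Let $E$ be the event $\|\Theta(h)\|_F\le T/2$. By (8), $\mathbb P(E^c)\le CT^{-4}$. Let $\mu$ be the law of $X$ given $(f,Y,V)$. Its score at $x$ is $\nabla(\xi+\ell)(x)-\Lambda(x-V)$. On $E$, compare $\mu$ with the translate of $\gamma_{\Theta(h)}$ whose score at $x$ is
$$\nabla(\xi+\ell)(V)-\Omega_{\Theta(h)}(x-V).$$
At $x=X$ the two scores differ by
$$\lambda\int_0^1\big(A(th)-A(h)\big)h\,dt+\big(\nabla\xi(X)-\nabla\xi(V)-\Xi h\big).$$
By Lemma B.1, the first term has second moment at most $Cm^2\,\mathbb E[d|h|^4/m+|h|^6]$. The second term vanishes for Gaussian $X$ and otherwise has norm at most $Kd|h|$. Inequality (1) therefore gives
$$\mathbb E\big[D(\mu,\gamma_{\Theta(h)})^2;E\big]\le C\,\frac{s^2}{\Lambda^2}\Big(\frac d\Lambda+\frac{md}{\Lambda^2}+\frac dm\,\mathbf 1_{\{X\text{ not Gaussian}\}}\Big)\le\frac CT\,\frac{s^2}{\Lambda^2}. \tag{10}$$

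*Step 3: comparison with a backward model.* Fix $f$ and any backward model $Q$ with mechanism $g$, and put $\eta=H(P_f,Q)$. Adjoin $V$ to both laws through the same channel, which does not increase their distance. Let $R=V-g(Y)$.

Under $Q$, the variable $R$ is independent of $Y$, and the law $q_R$ of $X-g(Y)$ given $(Y,V)$ depends only on $R$. Lemma 2.1(b) yields
$$\mathbb E\big[D(\mu,q_R)^2\mid f\big]\le4\eta^2,\qquad\mathbb E\big[H^2\big(P_f(R\in\cdot\mid Y),\,Q(R\in\cdot)\big)\,\big|\,f\big]\le4\eta^2. \tag{11}$$

Let $\hat\theta(R)$ be a measurable minimizer of the continuous function $\theta\mapsto D(\gamma_\theta,q_R)$ over symmetric $\theta$ with $\|\theta\|_F\le T/2$. On $E$,
$$D(\gamma_{\Theta(h)},\gamma_{\hat\theta(R)})\le2D(\gamma_{\Theta(h)},q_R)\le2D(\gamma_{\Theta(h)},\mu)+2D(\mu,q_R).$$
On $E^c$ we use $\|\Theta(h)-\hat\theta(R)\|_F\le2\|\Theta(h)\|_F$. Together with (8)–(11), this shows that
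$$\mathbb E\big[\|\Theta-\hat\theta(R)\|_F^2\mid f\big]\le e(f)+C(\Lambda/s)^2\eta^2,$$
where $e(f)$ does not depend on $Q$ and $\mathbb E\,e(f)\le C/T$.

*Step 4: conclusion.* Put $\theta_0=\mathbb E_Q\,\hat\theta(R)$. Since $\|\hat\theta\|_F\le T/2$, the second bound in (11) gives
$$\mathbb E\big[\|\mathbb E[\hat\theta(R)\mid f,Y]-\theta_0\|_F^2\mid f\big]\le4T^2\eta^2.$$
Conditional expectation is a contraction in $L^2$, and $T\le\Lambda/s$. Hence
$$b(f)\le\mathbb E\big[\|\mathbb E[\Theta\mid f,Y]-\theta_0\|_F^2\mid f\big]\le2e(f)+C(\Lambda/s)^2\eta^2 .$$
Take the infimum over $Q$ and then the expectation over $f$. By Lemma B.3,
$$c_1\le\frac CT+CT^2\Big(1+\frac{\sqrt m}d\Big)^2\,\mathbb E\,\delta(P_f)^2 .$$
Choosing $T$ so that $C/T\le c_1/2$ proves part (b). ∎

### B.4 Proof of Corollary 1

Part (a) follows from the additivity of $\mathrm{KL}$ over observations, Pinsker's inequality and Jensen's inequality.

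For (b), the mutual information is the smallest divergence of the law of $(X-g(Y),Y)$ from a product law, so it is at most $\mathrm{KL}(P_f\|Q_f)$. For kernels bounded by one, HSIC is at most four times the squared total variation distance from the product of the marginals. Apply Pinsker's inequality again. ∎

### B.5 Proof of Corollary 2

Constants may now depend on $p$. The gradient of the joint log-density in $x_i$ consists of a term from $N_i$ and one term from each child $l$. These have second moments at most $Kd_i$ and $Kd_ld_i/D_l\le Kd_l$, respectively.

Fix $j<p$. Let $k=k(j)$ be its child with the largest index, and put $U=X_{pa(k)}/\sqrt{D_k}$. Every proper ancestor of $k$ has size at most $D_k$. The joint law of these ancestors thus has expected Fisher information of trace at most $CD_k$, and marginalization does not increase it. Hence $U$ satisfies (2) in dimension $D_k$, with a larger constant.

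Since $D_k\le p\,d_{k-1}$, we have $d_k\ge D_k^2$, so (6) applies to $(U,X_k)$. Let $\ell_k$ be the log-likelihood of $X_k$, and let $\lambda_k$ be the corresponding value of $\lambda$. Keeping the coordinates that belong to $j$ and undoing the scaling, we obtain a function $g_j$ with
$$\mathbb E\Big|\nabla_{x_j}\ell_k+\frac{\lambda_k}{D_k}\big(X_j-g_j(X_k)\big)\Big|^2\le CD_k .$$

The other terms of the score in $x_j$ have second moment at most $Cd_{k-1}$. Apply Lemma 2.1(a) to the law of $X_j$ given all other groups. Its expected divergence from $\mathcal N(g_j(X_k),(D_k/\lambda_k)I)$ is at most
$$C\,\frac{D_k}{\lambda_k}\,(D_k+d_{k-1})\le C\,\frac{d_{k-1}^2}{d_k}\le C\varepsilon .$$
By convexity of $\mathrm{KL}$, the same bound holds for the law of $X_j$ given $X_{j+1},\dots,X_p$.

Define $Q$ by these Gaussian conditionals and the true marginal of $X_p$. Its edges are $k(j)\to j$, and the chain rule for $\mathrm{KL}$ completes the proof. ∎

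## C Proofs for small noise

**Lemma C.1.** *Let $N$ be standard Gaussian and $\sigma_k\to0$. Let $(p_k,f_k)$ be cause densities in $\mathcal P_L$ and mechanisms. Suppose that either the sequence is constant with $f_k=f$ a $C^1$ embedding, or $f_k\in\mathcal F_L$ and $f_k\to f$ locally in $C^1$.*

*Fix $x$ and let $n_k\to n$. Then the law of $t=(X-x)/\sigma_k$ given $Y=f_k(x)+\sigma_kn_k$ converges in total variation to a Gaussian with covariance $G(x)^{-1}$. In the second case the densities converge pointwise and are eventually bounded by $Ce^{-c|t|^2}$.*

*Consequently, if $G$ is not constant on some ball where the $p_k$ are uniformly bounded below, then the gaps have a positive lower limit.*

*Proof.* Put $F_k(t)=(f_k(x+\sigma_kt)-f_k(x))/\sigma_k$. The conditional density is proportional to
$$\frac{p_k(x+\sigma_kt)}{p_k(x)}\,e^{-|n_k-F_k(t)|^2/2}, \tag{12}$$
which converges pointwise to $e^{-|n-J(x)t|^2/2}$. The ratio in (12) is at most $\exp(L\sigma_k|t|(1+|x|+\sigma_k|t|))$.

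In the second case $|F_k(t)|\ge|t|/L$, which gives the Gaussian bound. In the first case, for some $r>0$, we have $|F_k(t)|\ge c|t|$ when $|\sigma_kt|\le r$. Because $f$ is an embedding, $|F_k(t)|\ge c/\sigma_k$ elsewhere. That outer region contributes at most $C\sigma_k^{-d}e^{-c/\sigma_k^2}\to0$ to the integral of (12). Dominated convergence proves the limit.

For the last claim, use the independent coupling in Lemma 2.1(b) and Fatou's lemma. By Lemma 2.2, Gaussians with different covariances have positive distance $D$. ∎

### C.1 Proof of Theorem 4.1

*(a)* The map $f$ is a diffeomorphism of $\mathbb R^d$. Parametrize
$$(x,y)=\big(x_0-\sigma J(x_0)^{-1}n,\ f(x_0)\big).$$
In the coordinates $(x_0,n)$, the law $P_\sigma$ has density $p_X(x)\,p_N((f(x_0)-f(x))/\sigma)$. This converges pointwise to $p_X(x_0)p_N(n)$. Let $P'_\sigma$ be the law of $(x,y)$ under the limit density. Scheffé's lemma gives $H(P_\sigma,P'_\sigma)\to0$, so it suffices to bound $\delta(P'_\sigma)$.

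Under $P'_\sigma$, the law of $X$ given $Y=f(x_0)$ is a translate of the law of $-\sigma J(x_0)^{-1}N$, with covariance $\sigma^2G(x_0)^{-1}$. The eigenvalues of $G$ lie in $[L^{-2},L^2]$. Lemmas 2.1(b) and 2.2 give
$$\delta(P'_\sigma)^2\ge c\int_{\mathbb B}\int_{\mathbb B}\|G(x)-G(x_0)\|_F^2\,dx\,dx_0 .$$
Choose $x_0$ at which the inner integral is at most its average. Put $J_0=J(x_0)$ and $u(z)=f(J_0^{-1}z)$ on the ellipsoid $\Omega=J_0\mathbb B$. Since $\det\nabla u>0$,
$$\operatorname{dist}(\nabla u,SO(d))\le\|\nabla u^\top\nabla u-I\|_F\le L^2\|G-G(x_0)\|_F .$$

The rigidity theorem of Friesecke et al. (2002, 2006) states that
$$\min_{R\in SO(d)}\int_\Omega\|\nabla u-R\|_F^2\le C\int_\Omega\operatorname{dist}^2(\nabla u,SO(d))$$
for all $u\in W^{1,2}(\Omega;\mathbb R^d)$, with a constant that is uniform over uniformly bi-Lipschitz images of $\mathbb B$. For $d=1$ it is trivial. Taking $A=RJ_0$ in the definition of $\mathrm{nl}(f)$ proves (a).

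*(b)* If $G$ is not constant, apply Lemma C.1. If it is constant, put $\gamma_\sigma=\mathcal N(0,\sigma^2G^{-1})$. The same lemma and bounded convergence give $\mathbb E\,D(\pi_Y,\gamma_\sigma)^2\to0$. Choose $g(y)$ measurably from a countable dense set so that it attains $D(\pi_y,\gamma_\sigma)$ within $\sigma$. The backward model with cause law $P_Y$, mechanism $g$ and noise $\gamma_\sigma$ shows that $\delta(P_\sigma)\to0$.

The Nash–Kuiper theorem states that a smooth, proper, strictly short embedding of a Riemannian $d$-manifold in $\mathbb R^m$, $m>d$, is a uniform limit of $C^1$ isometric embeddings. Apply it to $f_0$, with the metric $(L+\varepsilon)^2I$ on $\mathbb R^d$. The resulting $f$ has $G=(L+\varepsilon)^2I$.

*(c)* Adding independent noise to $X$ maps backward models to backward models and does not increase $H$. The first assertion therefore follows from (b).

Given the recorded value $x$, the variable $(X-x)/\sigma$ has density proportional to $p_X(x+\sigma t)e^{-|t|^2/(2\tau^2)}$. It converges to $\mathcal N(0,\tau^2I)$. Hence $(Y-f(x))/\sigma$ converges weakly to
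$$\mathcal N\big(0,\ I+\tau^2J(x)J(x)^\top\big).$$
The convergence holds in total variation because of the independent Gaussian summand $N$.

If $JJ^\top$ were constant, then $f$ would map into a $d$-dimensional plane with constant $G$. It would be affine by Liouville's theorem, which is the case of zero right-hand side in the rigidity theorem. So the limiting covariance is not constant. Lemma 2.1(b), with the roles of the variables exchanged, and Fatou's lemma give the second assertion. ∎

### C.2 Proof of Theorem 4.2

*A nearly reversible model for $m>d$.* Let $b(s)=\tfrac12\sin s$ and $a(s)=\int_0^s\sqrt{1-b'(r)^2}\,dr$. Define
$$f(x)=\big(a(x_1),b(x_1),x_2,\dots,x_d,0,\dots,0\big),$$
$$g(y)=\big(s+b'(s)\sin(y_2-b(s)),\ y_3,\dots,y_{d+1}\big),\qquad s=a^{-1}(y_1).$$
Both maps have bounded derivatives of every order, and $f$ is bi-Lipschitz with $\mathrm{nl}(f)>0$. We have $g(f(x))=x$. Since $a'^2+b'^2=1$, the Jacobian of $g$ at $f(x)$ is $J(x)^\top$.

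Take $X$ and $N$ standard Gaussian. Then
$$S=-X+J(X)^\top N/\sigma,\qquad g(Y)=X+\sigma J(X)^\top N+O(\sigma^2|N|^2).$$
Lemma 2.1(a) with $\lambda=\sigma^{-2}$ gives $\mathrm{KL}(P\|Q)\le C\sigma^2$. For large enough bounds, $P\in\mathcal M_\to(\sigma)$ and $Q\in\mathcal M_\leftarrow(\sigma)$. Hence $\inf\delta\le C\sigma$, and Pinsker's inequality gives $n^*(\sigma)\ge c\sigma^{-2}$.

*Lower bounds on the gap.* Take any $\sigma_k\to0$ and $P_k\in\mathcal M_\to(\sigma_k)$. By the Arzelà–Ascoli theorem, along a subsequence the mechanisms $f_k$ converge locally in $C^2$ to some $f\in\mathcal F_L$ with $\mathrm{nl}(f)\ge1/L$. If $G$ is not constant on $\mathbb B$, Lemma C.1 gives $\liminf\delta(P_k)>0$. For $m=d$ this is always the case, by Liouville's theorem.

Suppose now that $m>d$ and that $G$ is constant on $\mathbb B$. There the array $\partial_if\cdot\partial_j\partial_lf$ is antisymmetric in $(i,j)$ and symmetric in $(j,l)$, so it vanishes. The second derivatives of $f$ on $\mathbb B$ are thus normal to its image, and they do not all vanish.

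Let $\Pi_k(x)$ and $\Pi(x)$ project onto the normal spaces of $f_k$ and $f$ at $x$. We use the reflection coupling
$$Y^\pm=f_k(X)+\sigma_k\big((I-\Pi_k(X))N\pm\Pi_k(X)N\big),$$
whose two marginals are the law of $Y$. Fix $X=x\in\mathbb B$ and $N=n$. By (12), the two conditional densities of $t$ are proportional to $\pi_k^0(t)\,e^{\pm\sigma_k\phi_k(t)}$. Here $\pi_k^0$ is the conditional density for the noise value $(I-\Pi_k(x))n$, and
$$\phi_k(t)=\frac{\Pi_k(x)n\cdot F_k(t)}{\sigma_k}\longrightarrow\tfrac12t^\top Mt,\qquad M_{ij}=\Pi(x)n\cdot\partial_i\partial_jf(x).$$
Taylor's theorem also gives $|\phi_k(t)|\le C|t|^2$.

Along the family of densities proportional to $\pi_k^0e^{r\phi_k}$, the derivative of the covariance in $r$ is
$$\mathbb E\big[(t-\mathbb Et)(t-\mathbb Et)^\top(\phi_k-\mathbb E\phi_k)\big].$$
By Lemma C.1 and dominated convergence, it tends to the Gaussian value $G^{-1}MG^{-1}$, uniformly in $|r|\le\sigma_k$. The two covariances therefore satisfy
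$$(\Sigma_k^+-\Sigma_k^-)/\sigma_k\to2G^{-1}MG^{-1}.$$

Fourth moments stay bounded, so Lemma 2.2 gives $\liminf D(\pi_{Y^+},\pi_{Y^-})/\sigma_k>0$ whenever $M\ne0$. This holds on a set of $(x,n)$ of positive measure. Lemma 2.1(b), the bound $p_k\ge1/L$ on $\mathbb B$ and Fatou's lemma give $\liminf\delta(P_k)/\sigma_k>0$.

The sequence was arbitrary. Hence, for small $\sigma$, the worst gap $\eta=\inf_{\mathcal M_\to(\sigma)}\delta$ is at least $c$ when $m=d$ and at least $c\sigma$ when $m>d$.

*A test.* In both classes, the cause lies outside a ball of radius $C\log(1/\sigma)$ with probability at most $\sigma^4$. Choose admissible mechanisms $\{f_i\}$ that form a $\sigma^3$-net in the uniform norm on that ball. Choose admissible pairs $\{(g_j,\Sigma_j)\}$ in the same way, with accuracy $\sigma^2$ for $\Sigma$. Derivatives of every order are bounded, so the entropy bounds of Kolmogorov and Tikhomirov (1961) allow nets of cardinality $\exp(\sigma^{-o(1)})$.

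Replacing a model's parameters by the nearest net point, while keeping its cause law, moves it by $O(\sigma^2)\le\eta/4$ in Hellinger distance. Define two families of sets.

- $\mathcal C_i$ is the $\eta/4$-neighborhood of the forward models with mechanism $f_i$ and cause density in $\mathcal P_L$.
- $\mathcal C'_j$ is the $\eta/4$-neighborhood of the backward models with parameters $(g_j,\Sigma_j)$.

These sets cover the two classes. They are convex, because the law depends linearly on the cause density and $H^2$ is jointly convex. Each $\mathcal C_i$ has distance at least $\eta/2$ from each $\mathcal C'_j$.

By the theorem of Le Cam (1986) and Birgé (1984), two convex sets of laws at Hellinger distance at least $r$ can be tested from $n$ observations with both error probabilities at most $e^{-nr^2/2}$. Decide for the forward direction if some $\mathcal C_i$ wins its test against every $\mathcal C'_j$. A union bound shows that both error probabilities are at most $\exp(\sigma^{-o(1)}-n\eta^2/8)$. Therefore
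$$n^*(\sigma)\le\eta^{-2}\sigma^{-o(1)},$$
which gives the two remaining upper bounds. ∎
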